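# Optimal Outage Decay Rates of Age-of-Information for Heterogeneous Periodic Multi-Source Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strict freshness guarantee limits the probability that the age of information (AoI) of a source reaches a threshold. For many periodic sources sharing a server, the decay rate of this probability has so far been bounded under particular schedulers. This paper determines the decay rates achievable by any causal non-preemptive scheduler, with outages counted per sampling period and populations specified up to a vanishing fraction. There are finitely many classes, with commensurable periods and arbitrary thresholds and reliability targets, and transmission times are i.i.d. and light-tailed. The achievable region is the winning region of a deterministic game, and finite linear programs approximate it with an explicit error. For two classes, the game reduces to linear inequalities on functions of one variable. When the classes share a period that divides their thresholds, the best common decay rate of two classes near full load is given by a recursion along the Euclidean algorithm. For any number of such classes near full load, the largest threshold determines this rate to within a factor of two.

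## I. Introduction

The age of information (AoI) [1], [2] is the time elapsed since the freshest delivered update was generated. Monitoring and control applications often require it to stay below a threshold except with a small probability. When many applications share a base station, each brings its own threshold and reliability target. The operator must then decide which sets of requirements can be admitted and how to schedule them.

Lin, Huang, and Hsu [3] introduced a many-source formulation of this problem. They bounded the outage probability of identical periodic sources under round robin and studied its exponential decay in the number of sources. In [4], the analysis was extended to different sampling periods under generalized round robin. In [5], it was pointed out that this policy cannot accommodate all outage requirements, and randomized schedulers were designed from upper bounds on their outage probabilities. In [6], sampling delays and resource shares were optimized under constraints on outage exponents. Hard and soft age deadlines for sources that always have a fresh packet were studied in [7] and [8].

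The results in [3]–[5] describe what given policies can do. To our knowledge, the best decay rates over all policies were not known for heterogeneous sources. The difficulty is that a scheduler can react to a slow server. It can keep some sources fresher than necessary, spend this margin during a slowdown, and abandon a lenient class once the slowdown becomes sufficiently improbable. A converse must account for all such behavior.

We characterize the achievable region for any finite number of classes with commensurable periods and i.i.d. light-tailed transmission times (Theorem 1). The characterization holds at every load and comes with a policy. For two classes, we replace its optimization over strategies by an explicit linear system (Theorem 2). We then consider a common period that divides the thresholds. For two classes and targets below an explicit level, a finite recursion decides achievability, and only the weaker of the two targets matters (Theorem 3). Near full load, the best common decay rate has a closed-form leading constant that depends on the arithmetic of the thresholds (Corollary 1). For any number of classes near full load, we determine this rate to within a factor of two, and exactly under a divisibility condition (Theorem 4).

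Several of our tools have precedents. Decay-rate optimal scheduling of queueing delays was studied in [9], and deterministic games arise as limits of queueing control problems in, e.g., [10]. Averaging staggered finite-horizon plans is an idea from online control [11]. Our backward elimination of constraints is in the spirit of temporal planning [12] and adjustable robust optimization [13]. Dropping a lenient class in an emergency is standard in mixed-criticality scheduling [14].

Section II gives the model. Sections III, IV, and V treat any number of classes, two classes, and a common period, respectively. Section VI discusses the results, and Section VII concludes. The longer proofs are in the appendices.

### A. Notation

We write $(x)^+=\max\{x,0\}$ and $[G]=\{1,\dots,G\}$. A symbol without its class index denotes a vector, as in $\alpha=(\alpha_1,\dots,\alpha_G)$.

## II. System Model and Problem Formulation

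### A. Network Model

A base station (BS) serves $G$ classes of sources, and $n$ is a scale parameter. Class $g$ has $n_g$ sources, all sampled at the times $nkb_g$, $k=0,1,\dots$. The periods $b_g$ have a common integer multiple $b$.

The BS sends one packet at a time and does not interrupt a transmission. Transmission times are i.i.d. copies of $V\ge0$, with mean $1/\mu$ and variance $\sigma^2>0$. We assume that $\Lambda(\theta)=\log\mathbb E[e^{\theta V}]$ is finite for some $\theta>0$.

A policy may use the entire past and may randomize, but it does not know transmission times in advance. It may idle or send any packet already generated, including one sent before. Both queueing disciplines of [3] are therefore covered. The policies that we construct store only the latest packet of each source.

### B. Age of Information and Problem Formulation

Class $g$ has the age threshold $nx_g$, where $x_g>b_g$. Let $d_g=x_g-b_g$. The *windows* of class $g$ are the intervals
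$$[kb_g,\;kb_g+d_g),\qquad k=0,1,\dots,$$
which may overlap. A source *misses* window $k$ if none of its packets generated at or after $nkb_g$ is delivered before $n(kb_g+d_g)$. For $k\ge1$, this says that the left limit of its age at time $n(kb_g+d_g)$ is at least $nx_g$. These are the only instants at which the age can cross the threshold.

**Definition 1 (Outage probability).** The outage probability of class $g$ is
$$P^n_{out,g}=\max_{i\text{ in class }g}\ \limsup_{k\to\infty}\frac1k\sum_{l=1}^k\Pr(i\text{ misses window }l).$$

In [3], outages are counted per delivered update. That count is unsuitable for optimization over all policies, because it charges an arbitrarily long starvation only once. Each update with peak age at least $nx_g$ accounts for a distinct missed window. Hence $P^n_{out,g}$ also bounds the mean number of such updates per period.

**Definition 2 (Achievable decay rates).** A pair $(\alpha,\gamma)$ of positive vectors is *achievable* if there are class sizes with $n_g/n\to\alpha_g$ and policies such that
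$$\liminf_{n\to\infty}-\frac1n\log P^n_{out,g}\ge\gamma_g\qquad\text{for all }g\in[G].$$
The *best common decay rate* $E(\alpha)$ is the supremum of those $z$ for which $(\alpha,(z,\dots,z))$ is achievable.

Removing sources never hurts, since their transmissions can be replaced by idling. The same rates are thus available to every population with $\limsup n_g/n<\alpha_g$ for all $g$.

## III. Any Number of Classes

We define a deterministic game in Section III-A and show in Section III-B that it describes the achievable region.

### A. A service allocation game

Let $\theta_{\max}=\sup\{\theta:\Lambda(\theta)<\infty\}$ and
$$J(u)=\sup_{0\le\theta<\theta_{\max}}[\theta-u\Lambda(\theta)],\qquad u\ge0.$$
This is the large deviations cost, per unit time, of slowing the server to rate $u$. The function $J$ is convex and nonincreasing, may be infinite, and vanishes exactly when $u\ge\mu$. Expanding $\Lambda$ at zero gives
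$$J(u)=(1+o(1))\frac{(\mu-u)^2}{2\mu^3\sigma^2}\qquad\text{as }u\uparrow\mu.\tag{1}$$

Let $\mathcal T=\{kb_g,\ kb_g+d_g:k\in\mathbb Z,\ g\in[G]\}$, a set with period $b$. A *partition* is a sequence $0=t_0<\dots<t_N$ with $t_N\in\mathcal T$ that contains $\mathcal T\cap[0,t_N]$. Its $j$-th *slot* is $[t_{j-1},t_j)$ and has length $\ell_j$.

In slot $j$, an adversary announces a rate $u_j\in[0,\mu]$, which brings its *cost* to $e_j=\sum_{l\le j}\ell_lJ(u_l)$. The scheduler then divides the *capacity* $\ell_ju_j$ among the classes. A *strategy* is thus a family of numbers $y_{g,j}=y_{g,j}(u_1,\dots,u_j)$ with
$$y_{g,j}\ge0,\qquad\sum_g y_{g,j}\le\ell_ju_j.\tag{2}$$

**Definition 3 (Winning strategy).** A strategy *wins* for $(\alpha,\gamma)$ if, for every rate sequence, every class $g$, and every window $[t_i,t_j)$ of that class,
$$e_j<\gamma_g\quad\Longrightarrow\quad\sum_{l=i+1}^jy_{g,l}\ge\alpha_g.\tag{3}$$

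For a positive integer $H$, let $\mathrm{LP}_H$ be the system (2)–(3) on the partition $(\mathcal T\cup\frac bH\mathbb Z)\cap[0,Hb]$, with rates restricted to $\mathcal U_H=\{0,\mu/H,\dots,\mu\}$. This is a finite linear program that does not involve $n$.

### B. Outage analysis for any number of classes

**Theorem 1.** The following are equivalent:

(a) $(\alpha,\gamma)$ is achievable.

(b) There is a winning strategy on every partition.

(c) $\mathrm{LP}_H$ is feasible for every $H$.

Moreover, let $\kappa_g=\alpha_g\lceil d_g/b\rceil+\mu(d_g+b)$. If $\mathrm{LP}_H$ is feasible for one $H$ such that $\alpha-\kappa/H$ is positive, then $(\alpha-\kappa/H,\gamma)$ is achievable.

*Proof.* For the converse, we condition an arbitrary policy on a sequence of slowdowns. Its conditional mean allocations form a winning strategy in the limit. For achievability, the BS measures its own service rate and follows the average of $H$ staggered copies of a solution of $\mathrm{LP}_H$. See Appendix A. ∎

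One program therefore either rules out $(\alpha,\gamma)$ or yields a policy for all but $O(n/H)$ of the sources.

As a check, take $G=1$ and $\alpha_1=1$. There is nothing to allocate, and the scheduler wins exactly when $d_1J(u)\ge\gamma_1$ for all $u<1/d_1$. If $J$ is continuous at $1/d_1$, the resulting rate is $\sup_{\theta\ge0}[\theta(x_1-b_1)-\Lambda(\theta)]$, the exponent in [3, Corollary 2].

## IV. Two Classes

The program $\mathrm{LP}_H$ has variables for every history of rates. For $G=2$, we show that the requirements can be indexed by a time interval and the accumulated cost alone.

### A. Service analysis for two classes

A *cell* is an interval between consecutive points of $\mathcal T$. The capacity of a cell is known only at its end. The next lemma shows that this is no obstacle.

**Lemma 1.** Let $\lambda_1,\lambda_2:[0,\bar w]\to[0,\infty)$ be nondecreasing, with $\lambda_1(w)+\lambda_2(w)\le w$. Then capacity can be handed out causally and in full so that, whatever its total $w\le\bar w$ turns out to be, class $g$ receives at least $\lambda_g(w)$.

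*Proof.* Put
$$\pi_1(w)=\sup_{w'}\,[\lambda_1(w')-(w'-w)^+],\qquad\pi_2(w)=w-\pi_1(w).$$
Clearly $\pi_1$ is nondecreasing and $\pi_1\ge\lambda_1$. The supremum may be restricted to $w'\ge w$, so $\pi_2(w)=\inf_{w'\ge w}[w'-\lambda_1(w')]$. Hence $\pi_2$ is nondecreasing and $\pi_2\ge\lambda_2$. Allocate so that class $g$ has received $\pi_g(w)$ when the capacity seen so far is $w$. ∎

### B. Outage analysis for two classes

Let $\bar d=\max\{b,d_1,d_2\}$. We consider nonincreasing functions
$$F_g(r,t,\cdot):[0,\infty]\to[0,\infty),\qquad g\in[2],\quad r,t\in\mathcal T,\quad0\le t-r\le\bar d,$$
with $F_g(r+b,t+b,\cdot)=F_g(r,t,\cdot)$. By periodicity, such a family consists of finitely many functions of one variable.

**Theorem 2.** For $G=2$, the pair $(\alpha,\gamma)$ is achievable if and only if some such family satisfies the following conditions for both $g$:

(i) $F_g(r,r,\cdot)=0$.

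(ii) $F_g(r,t,e)\ge\alpha_g$ if $[r,t)$ is a window of class $g$ and $e<\gamma_g$.

(iii) For all $r\le s<t\le r+\bar d$ in $\mathcal T$, all $e\in[0,\infty]$, and all $u\in[0,\mu]$, with $e'=e+(t-s)J(u)$,
$$F_g(r,t,e')+F_{3-g}(s,t,e')\le F_g(r,s,e)+(t-s)u.$$

*Proof.* Necessity follows by propagating the window requirements backward in time. Sufficiency follows by applying Lemma 1 in each cell. See Appendix B. ∎

One can read $F_g(r,t,e)$ as the service that class $g$ must have received in $[r,t)$ if the cost at time $t$ is $e$. Both classes draw on the capacity of $[s,t)$, and (iii) says that any shortfall must have been covered before $s$. The theorem states that no other obstruction exists.

## V. Common Sampling Period

In this section, $b_g=b$ and $x_g=(m_g+1)b$ for positive integers $m_g$. The cells are then *frames* of length $b$, and class $g$ needs service $\alpha_g$ in every $m_g$ consecutive frames. We assume that the load
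$$\rho=\frac1{b\mu}\sum_g\frac{\alpha_g}{m_g}$$
is less than one. Limits $\rho\uparrow1$ are taken with the proportions of the $\alpha_g$ and all other parameters fixed. We write
$$E_0=\frac{b(1-\rho)^2}{2\mu\sigma^2}.$$

### A. Asymptotic scaling for two classes

For a concave nondecreasing function $\psi:[0,\infty)\to\mathbb R$, define
$$S_\ell\psi(z)=\sup\{\psi(z-\ell bJ(u))-\ell bu:\ 0\le u\le\mu,\ \ell bJ(u)\le z\}.$$

**Definition 4 (Euclidean recursion).** Start with the pair $(p,f)=(m_1,\alpha_1)$ for class 1 and the pair $(q,h)=(m_2,\alpha_2)$ for class 2, where $\alpha_g$ is viewed as a constant function. Repeat the following:

- If $p>q$, replace $(p,f)$ by $(p-q,\ S_q(f+h))$.
- If $q>p$, replace $(q,h)$ by $(q-p,\ S_p(f+h))$.
- If $p=q$, stop and output $\Phi=S_p(f+h)$.

Let $a=\min_g\alpha_g/m_g$ and $\Gamma=bJ(\mu-a/b)$.

**Theorem 3.** Let $G=2$, with the periods and thresholds of this section. If $(\alpha,\gamma)$ is achievable, then
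$$\Phi(\min\{\gamma_1,\gamma_2\})\le0.$$
If $\gamma_1,\gamma_2\le\Gamma$, this condition is also sufficient.

*Proof.* Each step of the recursion is an instance of condition (iii), which gives necessity. For sufficiency, a concavity argument shows that the requirements generated by the recursion can all be maintained together. See Appendix C. ∎

Near full load, the recursion becomes numerical. Start from $(p,K_1)=(m_1,0)$ and $(q,K_2)=(m_2,0)$. While $p\ne q$, replace the pair with the larger first entry by
$$\Big(|p-q|,\ \sqrt{\min\{p,q\}+(K_1+K_2)^2}\Big).$$
When $p=q$, set $K=\sqrt{p+(K_1+K_2)^2}$.

**Corollary 1.** In the setting of Theorem 3,
$$\lim_{\rho\uparrow1}\frac{E(\alpha)}{E_0}=m_{\rm eff}:=\Big(\frac{\operatorname{lcm}(m_1,m_2)}{K}\Big)^2.$$
Moreover, $m_{\rm eff}\ge\max\{m_1,m_2\}$, with equality if and only if one of $m_1,m_2$ divides the other.

*Proof.* We substitute (1) into the recursion. See Appendix D. ∎

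### B. Asymptotic scaling for any number of classes

Let $M=m_G$ be the largest of the $m_g$. In each frame, the *quota strategy* first gives $\alpha_g/m_g$ to every class $g<G$ and then gives the rest to class $G$.

**Theorem 4.** Let $G$ be arbitrary, with the periods and thresholds of this section. Let $T=M$ if every $m_g$ divides $M$, and $T=\lfloor M/2\rfloor+1$ otherwise. Then
$$E(\alpha)\ge\min\Big\{MbJ(\rho\mu),\ bJ\Big(\rho\mu-\frac{\alpha_G}{Mb}\Big)\Big\},\tag{4}$$
$$E(\alpha)\le TbJ(u)\qquad\text{whenever }0\le u<\mu-\frac MT\mu(1-\rho).\tag{5}$$
Consequently,
$$M\le\liminf_{\rho\uparrow1}\frac{E(\alpha)}{E_0}\le\limsup_{\rho\uparrow1}\frac{E(\alpha)}{E_0}\le\frac{M^2}{T}<2M.$$
If every $m_g$ divides $M$, then $E(\alpha)=MbJ(\rho\mu)$ for all $\rho$ close enough to one.

*Proof.* The quota strategy gives (4). For (5), the adversary slows down $T$ consecutive frames, and we average over their position. See Appendix E. ∎

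## VI. Discussion and Numerical Examples

In the setting of Theorem 3, $\Gamma$ stays bounded away from zero as $\rho\uparrow1$, while $E(\alpha)$ is of order $(1-\rho)^2$. Near full load, the achievable targets in $(0,\Gamma]^2$ therefore form the L-shaped set $\min\{\gamma_1,\gamma_2\}\le E(\alpha)$. Either class can have a decay rate of order one while the other keeps the best common rate.

Theorem 4 shows that the common rate near full load is governed by the most tolerant threshold. The class with the longest window absorbs the fluctuations of the server on behalf of the others. By Corollary 1, a shorter window can share this task whenever its length does not divide the longer one.

For example, take $(m_1,m_2)=(2,3)$. The numerical recursion produces $\sqrt2$, then $\sqrt3$, and then $K^2=1+(\sqrt2+\sqrt3)^2$. Hence $m_{\rm eff}=18-6\sqrt6$. Some further values are listed below.

| $(m_1,m_2)$ | (2,3) | (2,4) | (3,4) | (2,5) | (3,5) | (4,5) |
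|---|---|---|---|---|---|---|
| Quota guarantee $M$ | 3 | 4 | 4 | 5 | 5 | 5 |
| Optimum $m_{\rm eff}$ | 3.30 | 4 | 4.46 | 5.28 | 5.48 | 5.55 |

## VII. Conclusion

We characterized the outage decay rates that causal non-preemptive scheduling can deliver to heterogeneous periodic sources, and made the characterization explicit for two classes. For three or more classes it is exact, but the size of $\mathrm{LP}_H$ is exponential in the number of slots, and we do not have an efficient general method. Class-dependent transmission time distributions also remain open.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, 2021.

[3] G.-Y. Lin, Y.-C. Huang, and Y.-P. Hsu, "Outage analysis of age-of-information for multi-source systems," arXiv:2206.04303, 2022.

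[4] K.-Y. Lin, Y.-C. Huang, and Y.-P. Hsu, "Scheduling for periodic multi-source systems with peak-age violation guarantees," *IEEE Trans. Commun.*, 2023.

[5] K.-Y. Lin, W.-L. Lu, Y.-P. Hsu, and Y.-C. Huang, "Randomized scheduling for periodic multi-source systems with PAoI violation guarantees," arXiv:2501.17412, 2025.

[6] T.-C. Yeh and Y.-P. Hsu, "Optimizing the trade-off between throughput and PAoI outage exponents," arXiv:2501.13431, 2025.

[7] C. Li *et al.*, "Scheduling with age of information guarantee," *IEEE/ACM Trans. Netw.*, 2022.

[8] C. Li *et al.*, "Scheduling with soft age of information deadlines," *IEEE Internet Things J.*, 2024.

[9] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: Large deviations and optimality," *Ann. Appl. Probab.*, 2001.

[10] R. Atar and A. Biswas, "Control of the multiclass G/G/1 queue in the moderate deviation regime," *Ann. Appl. Probab.*, 2014.

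[11] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," in *Proc. Int. Green Computing Conf.*, 2012.

[12] P. Morris, N. Muscettola, and T. Vidal, "Dynamic control of plans with temporal uncertainty," in *Proc. IJCAI*, 2001.

[13] J. Zhen, D. den Hertog, and M. Sim, "Adjustable robust optimization via Fourier–Motzkin elimination," *Oper. Res.*, 2018.

[14] S. Baruah *et al.*, "Scheduling real-time mixed-criticality jobs," *IEEE Trans. Comput.*, 2012.

[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

## Appendix A: Proof of Theorem 1

Clearly (b) implies (c). We prove that (a) implies (b), and then the last claim of the theorem. Applying that claim with $H=H(n)$ growing slowly enough shows that (c) implies (a).

Slots and windows of the real system are those of the game stretched by $n$. We let the $l$-th transmission that starts in slot $j$ last $V_{j,l}$, where the $V_{j,l}$ are i.i.d. copies of $V$. Since policies are causal, this does not change the law of the system.

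### A. Converse

We use Cramér's theorem [15, Section 2.2] in the following form. For i.i.d. copies $V_l$ of $V$ and every real $v$,
$$\lim_{k\to\infty}\frac1k\log\Pr(V_1+\dots+V_k\ge kv)=-\sup_{\theta\ge0}[\theta v-\Lambda(\theta)].\tag{6}$$

Assume (a). Fix a partition, a finite set $\mathcal U\subset[0,\mu]$, and $\epsilon>0$. For an integer $s\ge0$, let $p_g(s)$ be the expected total number of misses by class-$g$ sources in the windows contained in $[sb,sb+t_N]$. The upper long-run average of $p_g(s)$ over $s$ is $O(nP^n_{out,g})$. Hence that of $\sum_ge^{n(\gamma_g-\epsilon)}p_g(s)$ tends to zero with $n$. For large $n$, we can therefore choose one $s$ such that
$$p_g(s)\le e^{-n(\gamma_g-\epsilon)}\qquad\text{for all }g.\tag{7}$$
Place the partition at time $sb$, and let $X_{g,j}$ count the class-$g$ transmissions that start in slot $j$.

For $u\in\mathcal U$, let $k=\lfloor n\ell_j(u+\epsilon)\rfloor+1$ and define
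$$\mathcal A_j(u)=\{V_{j,1}+\dots+V_{j,k}\ge k/(u+\epsilon)\}.$$
On this event the sum exceeds $n\ell_j$, so at most $k$ transmissions start in slot $j$. For rates $u_1,\dots,u_j\in\mathcal U$ with $e_j<\infty$, let $\mathcal B_j=\bigcap_{l\le j}\mathcal A_l(u_l)$. Independence, (6), and $J(u+\epsilon)\le J(u)$ give
$$\Pr(\mathcal B_j)\ge\exp(-ne_j-o(n)).\tag{8}$$

Define
$$y^n_{g,j}(u_1,\dots,u_j)=\frac1n\mathbb E[X_{g,j}\mid\mathcal B_j]$$
if $e_j<\infty$, and $y^n_{g,j}=0$ otherwise. Then $\sum_gy^n_{g,j}\le\ell_j(u_j+\epsilon)+1/n$.

The events $\mathcal A_{l+1},\mathcal A_{l+2},\dots$ are independent of $X_{g,l}$ and $\mathcal B_l$ jointly. Hence $\mathbb E[X_{g,l}\mid\mathcal B_l]=\mathbb E[X_{g,l}\mid\mathcal B_j]$ for $l\le j$. Also, a source that does not miss a window has a transmission starting in it. For a class-$g$ window $[t_i,t_j)$ with $e_j<\infty$, we thus have
$$\sum_{l=i+1}^jy^n_{g,l}\ge\frac1n\Big(n_g-\frac{p_g(s)}{\Pr(\mathcal B_j)}\Big).$$
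By (7) and (8), the right side tends to $\alpha_g$ if $e_j<\gamma_g-\epsilon$.

There are finitely many variables $y^n$, all bounded. Taking subsequential limits as $n\to\infty$ and then as $\epsilon\to0$ gives a strategy that wins against all sequences from $\mathcal U$. Extend it by zero to other histories.

Finally, the strategies satisfying (2) form a compact set in the product topology, and each instance of (3) is a closed condition. We have shown that any finitely many instances can be met. Hence all can be met, which is (b).

### B. Measured service rates

Fix $H$, and extend the slots of $\mathrm{LP}_H$ periodically to $[0,\infty)$. Suppose that transmissions follow one another without gaps. Let $C_j$ count those that start in slot $j$. The *measured rate* $U_j$ is the smallest element of $\mathcal U_H$ that is at least $\min\{\mu,C_j/(n\ell_j)\}$.

**Lemma 2.** Fix $N$ and $z>0$. Uniformly over all runs of $N$ consecutive slots,
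$$\Pr\Big(\sum_j\ell_jJ(U_j)\ge z\Big)\le e^{-nz+o(n)}.$$

*Proof.* Fix a vector $v\in\mathcal U_H^N$. Choose $\theta_j\in[0,\theta_{\max})$, with $\theta_j=0$ when $v_j=\mu$, and let $\theta^*=\max_j\theta_j$.

Let $R$ be the time from the beginning of the run to the first start at or after it. Starts form a renewal process, so their expected number in a unit interval is at most a constant $c$. Hence $\Pr(R>r)\le c\sum_{i\ge0}\Pr(V>r+i)$. It follows that $\mathbb E[e^{\theta^*R}]$ is bounded uniformly in $n$ and in the position of the run. Moreover, $R$ is independent of the $V_{j,l}$ of the run.

Fix counts $C_j=k_j$ consistent with $U=v$. The run is covered by the initial stretch of length $R$ and the transmissions that start in the run. Of those starting in slot $j$, all but the last end in that slot. Therefore,
$$n\sum_j\theta_j\ell_j\le\theta^*R+\sum_j\Big(\theta_j\sum_{l<k_j}V_{j,l}+\theta^*V_{j,k_j}\Big),$$
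where $V_{j,0}=0$. We have $\Lambda(\theta_j)\ge0$, and $k_j\le n\ell_jv_j$ whenever $\theta_j>0$. Markov's inequality then bounds the probability of these counts by
$$\mathbb E[e^{\theta^*R}]\,e^{N\Lambda(\theta^*)}\exp\Big(-n\sum_j\ell_j[\theta_j-v_j\Lambda(\theta_j)]\Big).$$

There are polynomially many count vectors with all $k_j\le n^2$. The others are negligible, because $\Pr(C_j>n^2)\le e^{n\ell_j}(\mathbb E[e^{-V}])^{n^2}$. We finish by optimizing the $\theta_j$ and summing over the finitely many $v$ of cost at least $z$. ∎

### C. The policy

Take a solution of $\mathrm{LP}_H$. At each multiple of $b$, start a copy of it that lives for time $Hb$ and is fed the measured rates. Let $\bar y_{g,j}$ be the sum of the allocations of the live copies in slot $j$, divided by $H$. At most $H$ copies are alive, so $\sum_g\bar y_{g,j}\le\ell_jU_j$.

The BS keeps a first-in-first-out list of tokens. At the end of slot $j$, it appends
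$$\big\lfloor n(\bar y_{g,j}-\ell_j\mu/H)^+\big\rfloor$$
tokens of each class $g$. Whenever the BS is free, it removes the first token and sends the latest packet of the next source of that class in cyclic order. If the list is empty, it idles for an independent copy of $V$ and counts this as a transmission. Lemma 2 therefore applies.

Let $A_j$ be the total number of tokens appended after slot $j$, and let $Q_j$ be the length of the list just afterward. By the definition of $U_j$,
$$A_j\le n\ell_j(U_j-\mu/H)^+\le\min\{C_j,\ n\mu b/H\}.$$
Hence $Q_j=(Q_{j-1}-C_j)^++A_j\le\max\{Q_{j-1},A_j\}$, and so $Q_j\le n\mu b/H$ for all $j$.

Consider a class-$g$ window $[r,t)$ with $r\ge Hb$. By Lemma 2, the measured rates on $[t-Hb,t)$ cost less than $\gamma_g$, except with probability $e^{-n\gamma_g+o(n)}$. Assume that they do.

At least $H-\lceil d_g/b\rceil$ copies start in $[t-Hb,r]$. Each of them lives through the window and, by (3), allocates at least $\alpha_g$ to class $g$ in it. The token rule loses at most $n\mu d_g/H+O(1)$ tokens over the window, and at most $n\mu b/H$ tokens are left in the list at its end. So at least $n(\alpha_g-\kappa_g/H)-O(1)$ class-$g$ transmissions start in the window.

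Choose $n_g=n(\alpha_g-\kappa_g/H)-O(1)$ so that this number is at least $n_g+1$. The first $n_g$ of these transmissions serve distinct sources, carry packets generated at or after $nr$, and end before $nt$. Thus no source misses the window. The probability bound is uniform over these windows, so $P^n_{out,g}\le e^{-n\gamma_g+o(n)}$. ∎

## Appendix B: Proof of Theorem 2

By Theorem 1, it suffices to analyze the game. Let $Y_g[r,t)$ denote the service given to class $g$ in $[r,t)$.

*Necessity.* Let $F^{(0)}_g(r,t,e)=\alpha_g$ if $(r,t)=(kb_g,kb_g+d_g)$ for some $k\in\mathbb Z$ and $e<\gamma_g$. Let it be zero otherwise. Define $F^{(k+1)}_g(r,s,e)$ as the larger of $F^{(k)}_g(r,s,e)$ and
$$\sup_{t,u}\big[F^{(k)}_g(r,t,e')+F^{(k)}_{3-g}(s,t,e')-(t-s)u\big],$$
with $t,u,e'$ as in (iii). These functions are nonnegative, periodic, and nonincreasing in $e$.

Take a winning strategy on $\mathcal T\cap[0,t_N]$, and let $e(s)$ be the cost at time $s$. We claim that, for every rate sequence,
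$$Y_g[r,s)\ge F^{(k)}_g(r,s,e(s))\qquad\text{if }r\ge0\text{ and }s+k\bar d\le t_N.\tag{9}$$
For $k=0$, this is (3). For the step from $k$ to $k+1$, keep the rates up to $s$ and continue at the constant rate $u$ until $t$. This does not change $Y_g[r,s)$. The induction hypothesis gives
$$F^{(k)}_g(r,t,e(t))+F^{(k)}_{3-g}(s,t,e(t))\le Y_g[r,t)+Y_{3-g}[s,t)\le Y_g[r,s)+(t-s)u.$$
Taking the supremum over $t$ and $u$ proves (9).

Now let all rates equal $\mu$ and let $t_N$ be large. Then (9) and periodicity give $F_g^{(k)}(r,s,0)\le\mu(s-r)$. The increasing limit $F=\lim_kF^{(k)}$ is therefore finite and satisfies (i). It satisfies (ii) and (iii) by construction.

*Sufficiency.* Fix any partition. For $t\in\mathcal T$, let $\bar e(t)$ be the cost obtained by replacing the rates in each cell by their time average. By convexity, $\bar e(t)\le e(t)$. We hand out all capacity and maintain
$$Y_g[r,t)\ge F_g(r,t,\bar e(t))\qquad\text{for }r,t\in\mathcal T,\quad0\le r\le t\le r+\bar d.\tag{10}$$
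By (ii), this wins. By (i), it holds when $r=t$, and in particular at time zero.

Suppose (10) holds up to the start of a cell $[s,t)$. For a possible capacity $w\in[0,\mu(t-s)]$ of the cell, put
$$e_w=\bar e(s)+(t-s)J\Big(\frac w{t-s}\Big),\qquad\lambda_g(w)=\max_r\big\{F_g(r,t,e_w)-Y_g[r,s)\big\},$$
where $r\in\mathcal T$ ranges over $(t-\bar d)^+\le r\le s$. The function $\lambda_g$ is nondecreasing, and the choice $r=s$ shows that it is nonnegative. By Lemma 1, it remains to prove $\lambda_1(w)+\lambda_2(w)\le w$.

Let $r_1,r_2$ attain the two maxima, and assume by symmetry that $r_1\le r_2$. Let $u$ be the average rate on $[r_2,t)$. Since all earlier capacity was handed out,
$$(t-r_2)u=Y_1[r_2,s)+Y_2[r_2,s)+w.$$
Convexity gives $e_w\ge\bar e(r_2)+(t-r_2)J(u)$. Hence
$$\begin{aligned}F_1(r_1,t,e_w)+F_2(r_2,t,e_w)&\overset{(a)}\le F_1(r_1,r_2,\bar e(r_2))+(t-r_2)u\\&\overset{(b)}\le Y_1[r_1,s)+Y_2[r_2,s)+w,\end{aligned}$$
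where (a) uses monotonicity and (iii), and (b) uses (10) at time $r_2$. This is the required inequality. ∎

## Appendix C: Proof of Theorem 3

### A. Properties of the recursion

Let $\psi$ be concave and nondecreasing, and set $S_0\psi=\psi$. We can write $S_\ell\psi(z)$ as the supremum of $\psi(z')-w$ over
$$0\le w\le\ell b\mu,\qquad0\le z'\le z-\ell bJ\big(w/(\ell b)\big),$$
where the cost term is zero at $\ell=0$. These constraints are jointly convex in $(\ell,z,w,z')$. So $S_\ell\psi(z)$ is jointly concave in real $\ell\ge0$ and $z\ge0$. It is also finite and nondecreasing in $z$. In particular, the recursion is well defined, and $\Phi$ is nondecreasing and continuous on $(0,\infty)$.

Put $D_\ell\psi=S_\ell\psi-\psi$. We use three facts about concave nondecreasing functions.

- **(P1)** $D_\ell\psi$ is nondecreasing. Indeed, $\psi(z-c)-\psi(z)$ is nondecreasing in $z$ for each $c\ge0$, and the set of allowed rates grows with $z$.
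- **(P2)** If $\psi-\phi$ is nondecreasing, then $D_\ell\psi\le D_\ell\phi$. Indeed, $\psi(z-c)-\psi(z)\le\phi(z-c)-\phi(z)$.
- **(P3)** $D_\ell S_k\phi\le(\ell/k)D_k\phi$. Indeed, convexity of $J$ gives $S_\ell S_k\phi\le S_{k+\ell}\phi$, and concavity in the index gives $S_{k+\ell}\phi-S_k\phi\le(\ell/k)(S_k\phi-\phi)$.

A *class-$g$ pair* is any pair held by class $g$ at some stage of the recursion. Its first entry is its *length*.

**Lemma 3.** Suppose $\Phi(z)\le0$. Let $(p,f)$ be a class-1 pair and $(q,h)$ a class-2 pair with $p\ge q$. Then there is a list of class-1 pairs $(p_i,f_i)$, possibly empty and possibly with repetitions, such that
$$\sum_ip_i=p-q,\qquad S_q(f+h)\le\sum_if_i\quad\text{on }[0,z].$$
The same holds with the classes exchanged.

*Proof.* Lengths decrease within each class, and a pair is replaced only when it is strictly longer than the current pair of the other class. Hence $p=q$ occurs only for the two final pairs. In that case $S_q(f+h)=\Phi$, and the empty list works.

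Let $p>q$. Then $(p,f)$ is replaced at some step. Let $(q_0,h_0)$ be the class-2 pair at that step, so that the replacement is
$$(p_0,f_0)=(p-q_0,\ S_{q_0}\phi),\qquad\phi=f+h_0.$$
Class-2 pairs earlier than $(q_0,h_0)$ are longer than $p$. Thus $(q,h)$ is $(q_0,h_0)$ or a later pair. In the first case, the list consisting of $(p_0,f_0)$ works.

Otherwise, let $(q_0,h_0),\dots,(q_k,h_k)=(q,h)$ be the successive class-2 pairs. For $i\in[k]$,
$$q_i=q_{i-1}-p_i,\qquad h_i=S_{p_i}(f_i+h_{i-1}),$$
where $(p_i,f_i)$ is $(p_0,f_0)$ or a later class-1 pair.

By (P1), a newly created function minus either of its two parents is nondecreasing. Hence $f_i-f_0$ and $h-f_0$ are nondecreasing. Facts (P2) and (P3) then give
$$D_{p_i}(f_i+h_{i-1})\le\frac{p_i}{q_0}D_{q_0}\phi\quad(i\in[k]),\qquad D_q(f+h)\le\frac q{q_0}D_{q_0}\phi.$$
Add these inequalities and use $q+\sum_{i=1}^kp_i=q_0$:
$$\sum_{i=1}^k(h_i-h_{i-1}-f_i)+S_q(f+h)-f-h\le f_0-f-h_0.$$
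This simplifies to $S_q(f+h)\le\sum_{i=0}^kf_i$. Also $\sum_{i=0}^kp_i=p-q$. ∎

### B. Necessity

Take $F$ from Theorem 2, and let $0<z<\min\{\gamma_1,\gamma_2\}$. Every class-$g$ pair $(\ell,f)$ satisfies
$$F_g(r,r+\ell b,e)\ge f(z-e)\qquad\text{for }r\in b\mathbb Z,\ 0\le e\le z.$$
For the initial pairs, this is (ii). For a step with $p>q$, it follows from (iii) with $s=r+(p-q)b$ and $t=r+pb$, and the case $q>p$ is symmetric. The final step has $s=r$, so (i) gives $\Phi(z)\le0$. Now let $z\uparrow\min\{\gamma_1,\gamma_2\}$.

### C. Sufficiency

By symmetry, assume $z=\gamma_2\le\gamma_1\le\Gamma$ and $\Phi(z)\le0$. We construct a winning strategy on any partition.

*Nominal shares.* Let $\eta_g$ be the maximum of $f(z)/\ell$ over the class-$g$ pairs $(\ell,f)$. Let $(p,f)$ and $(q,h)$ attain $\eta_1$ and $\eta_2$. If $p\ge q$, the choice $u=\mu$ and Lemma 3 give
$$p\eta_1+q\eta_2-qb\mu\le S_q(f+h)(z)\le(p-q)\eta_1.$$
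Hence $\eta_1+\eta_2\le b\mu$, and the case $q>p$ is symmetric. Choose $c_g\ge\eta_g$ with $c_1+c_2=b\mu$. Note that $c_g\ge\alpha_g/m_g\ge a$.

*Invariant.* Let $w_t$ be the capacity of frame $t\ge1$, and let $y_g(t)$ be the part given to class $g$. The remaining budget is $z_t=z-\sum_{j=1}^tbJ(w_j/b)$. For $t\le0$, set $w_t=b\mu$, $y_g(t)=c_g$, and $z_t=z$. We hand out all capacity, and while $z_t>0$ we maintain
$$y_g(t)\le c_g,\qquad\sum_{j=0}^{\ell-1}y_g(t-j)\ge f(z_t)\quad\text{for every class-}g\text{ pair }(\ell,f).\tag{11}$$
This holds for $t\le0$ by the choice of $c_g$.

*Allocation in frame $t$.* Suppose $z_{t-1}>0$. Call a capacity $w\in[0,b\mu]$ *ordinary* if $z'=z_{t-1}-bJ(w/b)$ is positive. The ordinary capacities form an upper interval, and they exceed $b\mu-a$ because $z\le\Gamma$. For ordinary $w$, define
$$\nu_g(w)=\max_{(\ell,f)}\Big[f(z')-\sum_{j=1}^{\ell-1}y_g(t-j)\Big],$$
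where the maximum is over class-$g$ pairs. By (11) at time $t-1$, each term is at most $y_g(t-\ell)$. Thus $\nu_g(w)\le c_g$.

We claim that $\nu_1(w)+\nu_2(w)\le w$. Let $(p,f)$ and $(q,h)$ be the maximizers. We treat $p\ge q$, the other case being symmetric. The last $q$ frames have total capacity $W=w+\sum_{j=1}^{q-1}w_{t-j}$. Then
$$f(z')+h(z')-W\overset{(a)}\le S_q(f+h)(z_{t-q})\overset{(b)}\le\sum_if_i(z_{t-q})\overset{(c)}\le\sum_{j=q}^{p-1}y_1(t-j).$$
Here (a) uses convexity of $J$, and (b) is Lemma 3. For (c), cut the frames $t-p+1,\dots,t-q$ into blocks of lengths $p_i$ and apply (11) to each block, noting that earlier budgets are at least $z_{t-q}$. Rearranging proves the claim.

For ordinary $w$, set
$$\lambda_g(w)=\max\{\nu_g(w),\ w-c_{3-g}\}.$$
These are nonnegative, since $w-c_{3-g}>c_g-a\ge0$. Their sum is at most $w$, by the claim and the bounds $\nu_g\le c_g$ and $w\le c_1+c_2$.

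For all other $w$, set $\lambda_2(w)=0$ and $\lambda_1(w)=\min\{w,\nu\}$, where
$$\nu=\Big(\alpha_1-\sum_{j=1}^{m_1-1}y_1(t-j)\Big)^+\le c_1.$$
Both $\lambda_g$ are nondecreasing on $[0,b\mu]$, because $\lambda_1(w)\ge\nu$ for ordinary $w$.

Allocate frame $t$ by Lemma 1. If $w_t$ is ordinary, then $y_g(t)\ge\nu_g(w_t)$ and $y_g(t)\le w_t-\lambda_{3-g}(w_t)\le c_g$, so (11) is preserved. If it is not, give all capacity of later frames to class 1.

*The strategy wins.* Windows that end while $z_t>0$ are served, by (11) for the initial pairs. Let $\tau$ be the first frame whose capacity is not ordinary. From the end of frame $\tau$ on, the cost is at least $\gamma_2$ by convexity, so class 2 has no further requirement.

Consider a class-1 window that ends with a frame $t\ge\tau$ at cost below $\gamma_1\le\Gamma$. Every frame up to $t$ then has capacity above $b\mu-a\ge c_1$. Put $\tilde y(j)=\min\{y_1(j),c_1\}$. Since $\tilde y(\tau)\ge\nu$, the sum of $\tilde y$ over the $m_1$ frames ending at $\tau$ is at least $\alpha_1$. Each later frame up to $t$ has $\tilde y=c_1$, the largest possible value, so this moving sum does not decrease. The window is therefore served, and Theorem 1 completes the proof. ∎

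## Appendix D: Proof of Corollary 1

Let $m_0=\gcd(m_1,m_2)$ and $L=\operatorname{lcm}(m_1,m_2)$. Since $S_\ell\psi(0)=\psi(0)-\ell b\mu$, a step of the recursion preserves
$$qf(0)+ph(0)-pq\,b\mu.$$
This quantity equals $-m_1m_2b\mu(1-\rho)$ at the start and $m_0\Phi(0)$ at the end. Hence $\Phi(0)=-Lb\mu(1-\rho)$. Additive constants pass through $S_\ell$, so $\Phi(z)-\Phi(0)$ does not depend on $\alpha$.

Put $\beta=2b\mu^3\sigma^2$, and suppose that $\psi(z)-\psi(0)=K'\sqrt{\beta z}+o(\sqrt z)$ as $z\downarrow0$. The rates allowed in $S_\ell\psi(z)$ tend uniformly to $\mu$. By (1), a rate of small cost $c=\ell bJ(u)$ has $\ell b(\mu-u)=(1+o(1))\sqrt{\ell\beta c}$. Therefore,
$$\begin{aligned}S_\ell\psi(z)-S_\ell\psi(0)&=\max_{0\le c\le z}\big[K'\sqrt{\beta(z-c)}+\sqrt{\ell\beta c}\big]+o(\sqrt z)\\&=\sqrt{K'^2+\ell}\,\sqrt{\beta z}+o(\sqrt z).\end{aligned}$$
By induction, $\Phi(z)-\Phi(0)=(K+o(1))\sqrt{\beta z}$. As $\rho\uparrow1$, it follows that
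$$\sup\{z:\Phi(z)\le0\}=(1+o(1))\frac{L^2b^2\mu^2(1-\rho)^2}{K^2\beta}=(m_{\rm eff}+o(1))E_0.$$
This is eventually below $\Gamma$, so it equals $E(\alpha)$ by Theorem 3.

For the second claim, let $m=m_1\le m_2=M$. If $m$ divides $M$, the recursion gives $K=\sqrt M$, and $m_{\rm eff}=M$.

Otherwise, write $M=km+r$ with $0<r<m$. After $k+1$ steps, the pairs are $(m-r,\sqrt M)$ and $(r,\sqrt{km})$. Track $Z=qK_1+pK_2$, and let the final step replace $Z$ by $m_0K$. A step with $\ell=\min\{p,q\}$ and $s=K_1+K_2$ increases $Z$ by
$$\ell\big(\sqrt{\ell+s^2}-s\big)\le\frac{\ell^2}{2s}.$$
In the remaining steps, $s\ge\sqrt M+\sqrt{km}$. Their values $\ell^2$ sum to $(m-r)r$, because each subtraction lowers $pq$ by $\ell^2$ and the final step has $pq=\ell^2$. Since $r=M-km$, we obtain
$$m_0K\le r\sqrt M+(m-r)\sqrt{km}+\frac{m-r}2\big(\sqrt M-\sqrt{km}\big)<m\sqrt M.$$
As $L=mM/m_0$, this gives $m_{\rm eff}>M$. ∎

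## Appendix E: Proof of Theorem 4

*Lower bound.* Suppose the cost at the end of a frame is below the right side of (4). By convexity and monotonicity of $J$, every frame so far has capacity above
$$b\rho\mu-\frac{\alpha_G}M=\sum_{g<G}\frac{\alpha_g}{m_g}.$$
All quotas are thus met. Likewise, any $M$ consecutive frames so far have capacity above $Mb\rho\mu$, which leaves at least $\alpha_G$ for class $G$. The quota strategy wins, and Theorem 1 gives (4).

*Upper bound.* Let $k_g=\lceil T/m_g\rceil$ and $s_g=k_gm_g-T\ge0$. We first check that $s_g\le M-T$. This is clear when every $m_g$ divides $T=M$. Otherwise, $k_gm_g=m_g\le M$ if $m_g\ge T$, and $k_gm_g\le T+m_g-1\le2T-2\le M$ if $m_g<T$.

Suppose the common target $z$ is achievable, and let $u\in[0,\mu]$ satisfy $TbJ(u)<z$. Take a winning strategy on $N+M+T$ frames. Let $y_g(t)$ be its allocation in frame $t$ when all rates equal $\mu$, and put $r_g=\frac1N\sum_{t=1}^Ny_g(t)$. Then
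$$r_g\ge\frac{\alpha_g}{m_g}-O(1/N),\qquad\sum_gr_g\le b\mu.\tag{12}$$

For $M\le t<M+N$, let the adversary play $\mu$ for $t$ frames and then $u$ for $T$ frames. Class $g$ must receive $k_g\alpha_g$ in the $k_g$ adjacent disjoint windows ending with frame $t+T$. These consist of the $T$ slow frames and the $s_g$ frames before them. Hence
$$Tbu\ge\sum_g\Big[k_g\alpha_g-\sum_{j=0}^{s_g-1}y_g(t-j)\Big].$$
Average over $t$ and use $k_g=(T+s_g)/m_g$:
$$\begin{aligned}Tbu&\ge Tb\rho\mu-\sum_gs_g\Big(r_g-\frac{\alpha_g}{m_g}\Big)-O(1/N)\\&\overset{(a)}\ge Tb\rho\mu-(M-T)b\mu(1-\rho)-O(1/N),\end{aligned}$$
where (a) follows from (12) and $0\le s_g\le M-T$. Letting $N\to\infty$ gives $u\ge\mu-\frac MT\mu(1-\rho)$. Every smaller $u\ge0$ therefore has $TbJ(u)\ge z$, which proves (5).

Finally, as $\rho\uparrow1$, the second term in (4) stays bounded away from zero, so the first term is the minimum. The bounds on the limits now follow from (1). If every $m_g$ divides $M$, let $u\uparrow\rho\mu$ in (5). Since $J$ is continuous near $\mu$, the two bounds coincide for $\rho$ close to one. ∎
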